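# Global Minimizers of Segmentation and Denoising Models without the Coarea Formula

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof, directly from the definition of total variation, that thresholding a minimizer of the Chan–Esedoglu–Nikolova convex problem yields a global minimizer of the two-phase Mumford–Shah energy with fixed intensities. The proof covers every threshold strictly between 0 and 1. It also applies to the denoising of binary images.

## 1 Introduction

Separating an object from its background and cleaning up a noisy shape are basic tasks of image processing. Both can be posed as the search for a set that fits the data well and has a short boundary. The characteristic functions of sets do not form a convex family, and descent methods for such problems may stop at a poor local minimum.

Chan, Esedoglu, and Nikolova [7] showed how to avoid this for two-phase segmentation, once the two intensities are fixed. One lets the unknown take all values between 0 and 1, solves the resulting convex problem, and thresholds the solution. Almost every threshold gives a globally optimal set. Their proof writes the energy as an average over level sets, and the analytic work in it is done by the coarea formula for functions of bounded variation.

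This paper gives a proof in which no such average is taken. Any smooth increasing change of contrast, applied to a minimizer, can be balanced by a second one so that the minimizer lies between the two results. A one-line computation shows that the corresponding mean of their energies is at most the minimum. Both are therefore minimizers, and thresholding is a limit of such changes of contrast. The only tools are mollification, integration by parts, and dominated convergence, together with weak compactness for the existence of a minimizer.

Section 3 proves the segmentation theorem [7, Theorem 2], for every threshold strictly between 0 and 1. Section 4 proves the companion result on binary image denoising [7, Theorem 1]. The statements are known; our contribution is the proof.

## 2 Previous Work

The argument of [7], which builds on Strang [12] and on Chan and Esedoglu [6], starts from the formula of Fleming and Rishel [9]:

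$$\int_D|\nabla u|=\int_{-\infty}^{\infty}\operatorname{Per}(\{u>\mu\};D)\,d\mu. \tag{1}$$

The more general relaxation theorem of Burger, Dong, and Hintermüller [4] is proved in the same way. A further limiting argument is known to remove the exceptional thresholds; see [5, 2].

These proofs are brief once (1) is granted, but they need its harder half, namely that the right side does not exceed the left. The textbook route to that inequality [8, 10] has three stages. One first treats smooth or piecewise linear functions. One then approximates $u$ by such functions on all of $D$, with convergence of the total variations. Finally, one passes to the limit in almost every level set. None of these stages occurs below, and nothing about functions of bounded variation is quoted beyond the definition.

The closest antecedent of our argument is the proof by Bombieri, De Giorgi, and Giusti [3, Theorem 1] that level sets of functions of least gradient are minimal. They cut a minimizer at a given height, conclude that both pieces are minimizers, and recover a level set as a limit of rescaled slices. We owe this plan to them. Their splitting of the total variation, however, again comes from (1). A recent proof of their theorem by Górny [11] uses calibrating vector fields and Anzellotti's theory of pairings.

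Our observation is that a *smooth* splitting is enough, and that for it the required inequality (Proposition 1) can be read off from the definition by mixing two test fields. The inequality itself is not new, since it follows from (1). The device of treating $a(u)$ and $u-a(u)$ together also appears in the proof of the chain rule for relaxed gradients by Ambrosio, Gigli, and Savaré [1], and moving a mollifier onto a test field is standard [8, 10].

## 3 Two-Phase Segmentation

Let $D\subset\mathbf R^N$ be open. A *test field* is a $p\in C_c^\infty(D;\mathbf R^N)$ with $|p|\le1$. The total variation of $v\in L^1_{loc}(D)$ and the perimeter of a measurable set $\Sigma\subset D$ are defined by

$$TV(v)=\int_D|\nabla v|:=\sup_{p\text{ test field}}\int_D v\operatorname{div}p\,dx,\qquad \operatorname{Per}(\Sigma;D):=TV(\mathbf 1_\Sigma). \tag{2}$$

**Proposition 1** *Let $a,b:\mathbf R\to\mathbf R$ be smooth and nondecreasing, with $a(\xi)+b(\xi)=\xi$. Then for every $u\in L^1_{loc}(D)$,*

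$$TV(a(u))+TV(b(u))\le TV(u).$$

**Proof:** Let $p,q$ be test fields, both supported in a compact set $S\subset D$. Let $\rho_\varepsilon$ be a standard even mollifier with $\varepsilon$ small, so that $u_\varepsilon=\rho_\varepsilon*u$ is defined and smooth near $S$. Since $a',b'\ge0$ and $a'+b'=1$, the field

$$z=a'(u_\varepsilon)\,p+b'(u_\varepsilon)\,q$$

is at each point a convex combination of $p$ and $q$. So $z$ is a test field supported in $S$, and $\rho_\varepsilon*z$ is also a test field. Integrating by parts twice gives

$$\int\big(a(u_\varepsilon)\operatorname{div}p+b(u_\varepsilon)\operatorname{div}q\big)=-\int\nabla u_\varepsilon\cdot z=\int u_\varepsilon\operatorname{div}z=\int u\operatorname{div}(\rho_\varepsilon*z)\le TV(u).$$

As $\varepsilon\to0$ we have $u_\varepsilon\to u$ in $L^1(S)$, and $a,b$ are Lipschitz. We may therefore replace $u_\varepsilon$ by $u$ on the far left. Now take the supremum over $p$ and over $q$. □

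**The Model:** Suppose now that $D$ is bounded; its boundary may be arbitrary. Fix a measurable image $f:D\to[0,1]$, a weight $\lambda\ge0$, and intensities $c_1,c_2\in\mathbf R$. The two-phase Mumford–Shah energy of a measurable set $\Sigma\subset D$ is

$$MS(\Sigma)=\operatorname{Per}(\Sigma;D)+\lambda\int_\Sigma(c_1-f)^2\,dx+\lambda\int_{D\setminus\Sigma}(c_2-f)^2\,dx.$$

Put $s=\lambda\big((c_1-f)^2-(c_2-f)^2\big)$, and let $K$ be the set of measurable functions $v:D\to[0,1]$. The convex problem of [7] is to minimize over $K$ the energy

$$E(v)=TV(v)+\int_D sv\,dx=\sup_{p\text{ test field}}\int_D v\,(\operatorname{div}p+s)\,dx. \tag{3}$$

A minimizer exists, because $K$ is weakly compact in $L^2(D)$ and $E$ is a supremum of weakly continuous functions. The minimum is finite, since $E(0)=0$ and $E\ge-\|s\|_{L^1}$.

**Theorem 1** *Let $u$ be any minimizer of $E$ over $K$. Then $\{u\ge\mu\}$ is a global minimizer of $MS$ for every $\mu\in(0,1]$, and so is $\{u>\mu\}$ for every $\mu\in[0,1)$.*

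**Proof:** Call $g:\mathbf R\to\mathbf R$ a *contrast change* if it is smooth and nondecreasing, has bounded derivative, and fixes 0 and 1. Given such a $g$, choose $t\in(0,1)$ with $tg'\le1$, and define $h$ by

$$\xi=t\,g(\xi)+(1-t)\,h(\xi). \tag{4}$$

Then $h$ is also a contrast change, so both $g(u)$ and $h(u)$ lie in $K$. Apply Proposition 1 with $a=tg$ and $b=(1-t)h$, and add the linear term $\int su$, split according to (4). This gives

$$t\,E(g(u))+(1-t)\,E(h(u))\le E(u). \tag{5}$$

Since $E(h(u))\ge E(u)$, we conclude that $E(g(u))\le E(u)$.

Now let $\Sigma$ be one of the sets in the statement. Take contrast changes $g_n$ that rise from 0 to 1 within $[\mu-\frac1n,\mu]$ in the first case, and within $[\mu,\mu+\frac1n]$ in the second. They exist for large $n$, and $g_n(u)\to\mathbf 1_\Sigma$ pointwise. For every test field $p$, dominated convergence gives

$$\int_D\mathbf 1_\Sigma\,(\operatorname{div}p+s)\,dx=\lim_{n\to\infty}\int_D g_n(u)\,(\operatorname{div}p+s)\,dx\le E(u).$$

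Hence $E(\mathbf 1_\Sigma)\le E(u)\le E(\mathbf 1_A)$ for every measurable $A\subset D$. As $MS(A)-E(\mathbf 1_A)=\lambda\int_D(c_2-f)^2\,dx$ does not depend on $A$, the set $\Sigma$ minimizes $MS$. □

**Remark:** The two excluded endpoints cannot be added. If $s>0$ on $D$, then $u=0$, and $\{u\ge0\}=D$ is not optimal. If $s<0$ on $D$, then $u=1$, and $\{u>1\}=\emptyset$ is not optimal.

## 4 Denoising of Binary Images

The same two steps give the result on shape denoising, which [7] takes from [6]. Here $D=\mathbf R^N$, and the observed image is $f=\mathbf 1_\Omega$ for a measurable set $\Omega$ of finite measure. For $\lambda\ge0$, consider

$$E_1(v)=TV(v)+\int_{\mathbf R^N}\lambda\,|v-f|\,dx,\qquad v\in L^1_{loc}(\mathbf R^N).$$

When $\lambda>0$, every function of finite energy is integrable, so one may equally well minimize over $L^1(\mathbf R^N)$. When $\lambda=0$, the minimizers are the constants.

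**Theorem 2** *The energy $E_1$ has a minimizer. If $u$ is any minimizer, then so are $\mathbf 1_{\{u\ge\mu\}}$ for every $\mu\in(0,1]$ and $\mathbf 1_{\{u>\mu\}}$ for every $\mu\in[0,1)$.*

**Proof:** Let $u$ be a minimizer, so that $E_1(u)\le E_1(0)<\infty$, and let $g,t,h$ be as in (4). The functions $g$ and $h$ are nondecreasing and fix both values of $f$. Thus $g(u)-f$ and $h(u)-f$ never have opposite signs, and

$$|u-f|=t\,|g(u)-f|+(1-t)\,|h(u)-f|.$$

Together with Proposition 1, this gives (5) for $E_1$, and hence $E_1(g(u))\le E_1(u)$. With $\Sigma$ and $g_n$ as before, $g_n(u)\to\mathbf 1_\Sigma$ pointwise and boundedly. Dominated convergence in (2), and Fatou's lemma for the fidelity term, yield $E_1(\mathbf 1_\Sigma)\le E_1(u)$.

For existence, let $\tau(\xi)=\min\{\max\{\xi,0\},1\}$. Its mollifications $\tau_n$ satisfy $0\le\tau_n'\le1$ and converge to $\tau$ uniformly. Proposition 1 with $a=\tau_n$ gives $TV(\tau_n(v))\le TV(v)$, and in the limit $TV(\tau(v))\le TV(v)$. Also $|\tau(v)-f|\le|v-f|$. It therefore suffices to minimize over functions with values in $[0,1]$, which form a weak-$*$ compact subset of $L^\infty(\mathbf R^N)$. On this set, $E_1$ is the supremum, over test fields $p$ and balls $B$, of the weak-$*$ continuous functions

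$$v\mapsto\int v\operatorname{div}p\,dx+\lambda\int_B\big(f+(1-2f)v\big)\,dx.$$

So $E_1$ attains its minimum. □

Since $E_1(\mathbf 1_A)=\operatorname{Per}(A;\mathbf R^N)+\lambda|A\triangle\Omega|$, we obtain the solution of the geometric problem at once.

**Corollary 1** *If $u$ minimizes $E_1$ and $0<\mu<1$, then $\{u>\mu\}$ minimizes $\operatorname{Per}(A;\mathbf R^N)+\lambda|A\triangle\Omega|$ among all measurable sets $A\subset\mathbf R^N$.*

## References

[1] Ambrosio, L.; Gigli, N.; Savaré, G. *Calculus and heat flow in metric measure spaces and applications to spaces with Ricci bounds from below.* Invent. Math. **195** (2014), pp. 289–391.

[2] Berkels, B.; Effland, A.; Rumpf, M. *A posteriori error control for the binary Mumford-Shah model.* arXiv:1505.05284.

[3] Bombieri, E.; De Giorgi, E.; Giusti, E. *Minimal cones and the Bernstein problem.* Invent. Math. **7** (1969), pp. 243–268.

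[4] Burger, M.; Dong, Y.; Hintermüller, M. *Exact relaxation for classes of minimization problems with binary constraints.* arXiv:1210.7507.

[5] Chambolle, A.; Caselles, V.; Cremers, D.; Novaga, M.; Pock, T. *An introduction to total variation for image analysis.* In Theoretical Foundations and Numerical Methods for Sparse Recovery. De Gruyter, Berlin, 2010.

[6] Chan, T. F.; Esedoglu, S. *Aspects of total variation regularized $L^1$ function approximation.* SIAM J. Appl. Math. **65**:5 (2005), pp. 1817–1837.

[7] Chan, T. F.; Esedoglu, S.; Nikolova, M. *Algorithms for finding global minimizers of image segmentation and denoising models.* SIAM J. Appl. Math. **66**:5 (2006), pp. 1632–1648. Theorem numbers refer to the preprint of September 17, 2004.

[8] Evans, L. C.; Gariepy, R. F. *Measure theory and fine properties of functions.* CRC Press, Boca Raton, FL, 1992.

[9] Fleming, W.; Rishel, R. *An integral formula for total gradient variation.* Arch. Math. **11** (1960), pp. 218–222.

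[10] Giusti, E. *Minimal surfaces and functions of bounded variation.* Birkhäuser, Basel, 1984.

[11] Górny, W. *On the definition of functions of least gradient.* arXiv:2612.37365.

[12] Strang, G. *Maximal flow through a domain.* Math. Programming **26**:2 (1983), pp. 123–143.
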